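# The Storage Cost of Learning a Channel Sensing Order in Cognitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cognitive user who senses channels sequentially must learn the order in which to sense them. Li et al. reduced the storage for this task from exponential to two variables per channel. We study how much further it can be reduced without increasing the worst-case regret. Consider $N\ge2$ independent channels, a normalized sensing cost $\alpha\le1/2$, at most $K=\min(N,\lfloor1/\alpha\rfloor)$ sensing steps per slot, and a known horizon of $L\ge N^5$ slots. We prove that the minimax regret with $B$ bits of storage is

$$\Theta\Big(\alpha K\sqrt{NL\max\{1,\ (K\log L)/B\}}\Big)$$

whenever $B\ge C(\log L+K\log N+N\log\log L)$. All constants are absolute, and the lower bound holds for every $B\ge1$. Thus, for long horizons, $\Theta(K\log L)$ bits are necessary and sufficient for order-optimal worst-case regret.

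**Index Terms**—cognitive radio networks, sequencing multi-armed bandit, storage complexity, minimax regret.

## 1 Introduction

In dynamic spectrum access, a secondary user must find an idle channel before transmitting. When sensing is fast, the user can try several channels in one slot, and the throughput depends on their order. Li et al. [1] modeled the learning of this order as the *sequencing multi-armed bandit* (SMAB). Their SCB policy has regret logarithmic in time on each fixed instance, and it lowers the storage from $O(N^K)$ variables to $O(N)$.

It is natural to ask whether even these variables are needed. A user who senses one channel per slot can learn almost optimally with a constant number of them [2]. Sequential sensing requires room for the current order, but that is only $O(K\log N)$ bits, however long the system runs. One might therefore expect the order and a few counters to suffice. We show that they do not, and we determine the loss up to a constant factor.

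There are two difficulties. The lower bound must charge $\Omega(\log L)$ bits for each channel being tracked, although the policy may encode its observations arbitrarily. A bound that charged one bit per channel would be vacuous, since the order alone is that large. A matching policy must keep $K$ channels nearly sorted while it has room for far fewer than $K$ accurate estimates. Its observations are also censored at rates that depend on the order it is learning.

Our contributions are as follows. Both assume $\alpha\le 1/2$ and a known horizon $L\ge N^5$.

Firstly, every $B$-bit policy has worst-case regret $\Omega(\alpha K\sqrt{NL\max\{1,(K\log L)/B\}})$, even with a free clock and unlimited computation. In particular, a policy with $O(\log L)$ bits loses a factor $\Omega(\sqrt K)$.

Secondly, we give a policy, *randomly committed sweeps* (RCS), that matches this bound for all idle probabilities once $B\ge C(\log L+K\log N+N\log\log L)$. For long horizons it replaces the $O(N)$ variables of SCB by $O(K)$ with order-optimal regret, and it remains order-optimal for its budget down to a constant number of variables.

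Section 2 gives the model. Section 3 proves the two bounds, and Section 4 derives their consequences. Section 5 reviews related work, and Section 6 concludes.

## 2 System Model and Problem Formulation

We use the model of [1]. There are $N\ge2$ channels. In each slot channel $i$ is idle with unknown probability $\theta_i$, independently across channels and slots. One sensing step takes a fraction $\alpha\in(0,1/2]$ of a slot, and $K=\min(N,\lfloor1/\alpha\rfloor)\ge2$.

In slot $j$ the user chooses an order $\Phi(j)=(\phi_1,\dots,\phi_K)$ of distinct channels and senses them until one is idle. The reward is $1-k\alpha$ if this happens at step $k$, and zero if all are busy. Only the sensed channels are observed. Let $\mu(\Phi)$ be the expected reward and $\mu^*$ its maximum. The regret is

$$\rho(L)=E\sum_{j=1}^L\big(\mu^*-\mu(\Phi(j))\big).$$

A *$B$-bit policy* carries between slots a state $X_j$ with at most $2^B$ values, starting from a fixed $X_0$. It draws $\Phi(j)$ from a distribution depending on $(j,X_{j-1})$. It then draws $X_j$ from a distribution depending on $j$, $X_{j-1}$, $\Phi(j)$ and the observations of slot $j$. These distributions may depend arbitrarily on $N$, $\alpha$ and $L$. Our objective is to determine

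$$\rho^*(L,B)=\inf_{B\text{-bit policies}}\ \sup_{\theta\in[0,1]^N}\rho(L).$$

Throughout, $\log$ has base 2, $x_+=\max(x,0)$, $\|\cdot\|$ is the Euclidean norm, and hidden constants are absolute. Table 1 defines the remaining notation.

TABLE 1. Summary of Notations

| Notation | Description |
|---|---|
| $\Phi[k]$ | set of the first $k$ channels of $\Phi$ |
| $\Phi^*$ | the $K$ best channels, in decreasing order of $\theta_i$ |
| $Q(A)$ | $\prod_{i\in A}(1-\theta_i)$, the probability that all of $A$ is busy |
| $Q_k^*$ | minimum of $Q(A)$ over sets of $k$ channels |
| $\Delta(A)$ | deficit $Q(A)-Q_k^*$ of a set $A$ of $k$ channels |
| $\varepsilon(\Phi)$ | $\max_{k\le K}\Delta(\Phi[k])$ |

*Lemma 1:* Deficits have the following properties.

(a) $\alpha\sum_{k<K}\Delta(\Phi[k])\le\mu^*-\mu(\Phi)\le\alpha K\varepsilon(\Phi)$.

(b) $\Delta(A\cup A')\le\Delta(A)+\Delta(A')$.

(c) Let $U\in[0,1]^N$ and $k\le K$. If $\Phi[k]$ consists of $k$ channels with the largest $U_i$, then

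$$\Delta(\Phi[k])\le\sum_{\kappa\le k}Q(\Phi[\kappa-1])(U_{\phi_\kappa}-\theta_{\phi_\kappa})_++\sum_{\kappa\le k}Q^*_{\kappa-1}(\theta_{\phi^*_\kappa}-U_{\phi^*_\kappa})_+.$$

*Proof:* (a) Summation by parts gives

$$\mu(\Phi)=1-\alpha-\alpha\sum_{k<K}Q(\Phi[k])-(1-K\alpha)Q(\Phi[K]).$$

The order $\Phi^*$ minimizes every $Q(\Phi[k])$. If $K=N$, then $\Delta(\Phi[K])=0$. Otherwise $0\le1-K\alpha<\alpha$. Both inequalities follow.

(b) By continuity, assume that all $\theta_i<1$. Put $T_u=\{i:-\ln(1-\theta_i)>u\}$. Then

$$d(A):=\ln\frac{Q(A)}{Q^*_{|A|}}=\int_0^\infty\min\{|A\setminus T_u|,\ |T_u\setminus A|\}\,du.$$

The integrand is subadditive under unions. Indeed, if the second term attains the minimum for $A$ or for $A'$, it bounds $|T_u\setminus(A\cup A')|$. Otherwise the sum of the two first terms bounds $|(A\cup A')\setminus T_u|$. Now use $\Delta(A)=Q(A)(1-e^{-d(A)})$, the subadditivity of the increasing function $1-e^{-x}$, and $Q(A\cup A')\le\min\{Q(A),Q(A')\}$.

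(c) For any list of $k$ channels,

$$\prod_{\kappa\le k}(1-\theta_{\phi_\kappa})-\prod_{\kappa\le k}(1-U_{\phi_\kappa})=\sum_{\kappa\le k}Q(\Phi[\kappa-1])(U_{\phi_\kappa}-\theta_{\phi_\kappa})\prod_{\kappa<a\le k}(1-U_{\phi_a}).$$

Apply this to $\Phi$ and $\Phi^*$ and subtract. The product of the $1-U_i$ is no larger for $\Phi[k]$ than for $\Phi^*[k]$. □

## 3 Sequential Sensing and Accessing with Limited Storage

We first prove the lower bound, and then describe and analyze a policy that attains it.

### 3.1 A Lower Bound for All Policies

*Theorem 1:* There is an absolute $c>0$ such that, for $L\ge N^5$ and $B\ge1$, every $B$-bit policy has

$$\rho(L)\ge c\,\alpha K\sqrt{NL\max\{1,(K\log L)/B\}}$$

for some $\theta\in[0,\frac1{2K}]^N$.

The proof rests on a bound for the information that a small state can retain about many weak perturbations at once.

Consider a finite-valued process $X_0,Y_1,X_1,\dots,Y_L,X_L$ under a law $P_0$ and finitely many alternatives $P_i$. Assume the following.

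- $X_0$ is fixed, and each $X_j$ takes at most $m$ values.
- Given the past, the law of $X_j$ depends only on $(j,X_{j-1},Y_j)$ and is the same under all the laws.
- Given the past, the law of $Y_j$ depends only on $(j,X_{j-1})$. Under $P_i$ it has density $1+\xi_i$ with respect to its law under $P_0$.

The vector $\xi=(\xi_i)_i$ is a function of $(j,X_{j-1},Y_j)$ and has conditional mean zero under $P_0$. Define

$$I_j=\sum_i\mathrm{KL}\big(P_0^{X_j}\,\|\,P_i^{X_j}\big),$$

where $P^{X_j}$ is the law of $X_j$ and divergences are in nats.

*Lemma 2:* Suppose that $\|\xi\|\le\beta$ and $E_0[\langle z,\xi\rangle^2\mid X_{j-1}]\le\sigma^2\|z\|^2$ for all $j$ and $z$, where $\sigma\le\beta$. Let $L\ge3$ and $\Gamma=\ln(mL)$. If $\Lambda:=\ln\frac1{64\beta\Gamma}>0$, then for all $j\le L$,

$$I_j\le\frac{3L\sigma^2\ln m+1/64}{2\Lambda}.$$

*Proof:* All expectations are under $P_0$.

*Phase 1: a potential at each resolution.* Let $v_j$ be the vector of likelihood ratios $P_i(X_j)/P_0(X_j)$. Its entries are positive because $\beta<1$. For positive vectors $v$ and $a$, put

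$$F(v)=-\sum_i\ln v_i,\qquad D(v,a)=\sum_i\Big(\frac{v_i}{a_i}-1-\ln\frac{v_i}{a_i}\Big)\ge0.$$

Then $I_j=EF(v_j)$. For $\tau>0$ and a finitely supported distribution $\nu$ on positive vectors, define

$$\psi_{\nu,\tau}(v)=-\ln\sum_a\nu(a)e^{-D(v,a)/\tau},\qquad R_j(\tau)=\inf_\nu E\,\psi_{\nu,\tau}(v_j).$$

The function $R_j$ is nonnegative and nonincreasing. Taking $\nu$ uniform on the values of $v_j$ shows that $R_j\le\ln m$ and $R_0=0$.

*Phase 2: the effect of one observation.* Let $\tau_0=64\beta^2\Gamma$ and $\tau_1=1/(64\Gamma)$, so that $\ln(\tau_1/\tau_0)=2\Lambda$. Fix $\tau\in[\tau_0,\tau_1]$ and put $\tau'=\tau+3\sigma^2$. For a vector $z$ with entries above $-1$, let $d=\sum_i(z_i-\ln(1+z_i))$. We claim that, conditionally on the current state,

$$E\,e^{-(d+\langle z,\xi\rangle)/\tau}\le e^{-d/\tau'}+\frac1{mL}.\tag{1}$$

The inequality $x-\ln(1+x)\ge x^2/(2+2|x|)$ gives $\|z\|^2\le2d(1+\|z\|)$. Hence $\|z\|\le2d+\sqrt{2d}$.

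If $d>2\Gamma\tau$, then $d>128\beta^2$. Since also $\beta<1/64$, we have $|\langle z,\xi\rangle|\le d/32+d/8\le d/2$. The left side of (1) is then at most $e^{-\Gamma}=1/(mL)$.

If $d\le2\Gamma\tau$, then $d\le1/32$ and $\|z\|\le\frac54\sqrt{2d}$. Therefore $|\langle z,\xi\rangle|/\tau\le\frac52\beta\sqrt{\Gamma/\tau}<1$. Using $e^x\le1+x+\frac34x^2$ for $|x|\le1$, we get

$$E\,e^{-\langle z,\xi\rangle/\tau}\le\exp\big(2.4\,\sigma^2d/\tau^2\big).$$

Since $\sigma^2\le\tau/64$, we have $2.4\sigma^2/\tau^2\le3\sigma^2/(\tau\tau')=1/\tau-1/\tau'$. This proves (1).

*Phase 3: the effect of one slot.* The function $D(v,a)-F(v)$ is affine in $v$. Consequently

$$G(v):=F(v)/\tau-\psi_{\nu,\tau}(v)=\ln\sum_a\nu(a)e^{(F(v)-D(v,a))/\tau}$$

is convex. Let $v'$ have entries $v_{j,i}(1+\xi_i)$, where $\xi$ belongs to slot $j+1$. The state update is the same under all the laws, so $v_{j+1}=E[v'\mid X_{j+1}]$. Jensen's inequality gives $EG(v_{j+1})\le EG(v')$.

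With $z_a=(v_{j,i}/a_i-1)_i$, we have

$$D(v',a)-F(v')=D(v_j,a)-F(v_j)+\langle z_a,\xi\rangle+\sum_i\xi_i.$$

The last sum does not depend on $a$ and has conditional mean zero. By concavity of the logarithm and (1),

$$E[G(v')\mid X_j]\le\frac{F(v_j)}\tau+\ln\Big(\sum_a\nu(a)e^{-D(v_j,a)/\tau'}+\frac1{mL}\Big).$$

Let $\nu_j$ be uniform on the values of $v_j$, and let $\nu'=(\nu+\nu_j/L)/(1+1/L)$. As $D(v_j,v_j)=0$, the argument of the logarithm is at most $(1+1/L)e^{-\psi_{\nu',\tau'}(v_j)}$. Taking expectations and then the supremum over $\nu$, we obtain

$$\frac{I_{j+1}}\tau-R_{j+1}(\tau)\le\frac{I_j}\tau-R_j(\tau+3\sigma^2)+\frac1L.\tag{2}$$

*Phase 4: summing over resolutions.* Summing (2) over $j<J$, where $J\le L$, gives

$$\frac{I_J}\tau\le1+\ln m+\sum_{j<J}\big[R_j(\tau)-R_j(\tau+3\sigma^2)\big].$$

Integrate over $[\tau_0,\tau_1]$. The left side becomes $2\Lambda I_J$. The term $1+\ln m\le\Gamma$ contributes at most $1/64$. Each bracket contributes

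$$\int_{\tau_0}^{\tau_0+3\sigma^2}R_j-\int_{\tau_1}^{\tau_1+3\sigma^2}R_j\le3\sigma^2\ln m.$$

This proves the lemma. □

*Proof of Theorem 1:* Let $p=1/(4K)$, $n=\lceil K/4\rceil$, $h=\lfloor K/2\rfloor$ and $0<\delta\le1$. For a set $A$ of *good* channels, let $P_A$ be the law with $\theta_i=p(1+\delta)$ on $A$ and $\theta_i=p$ elsewhere. For $|A|=n-1$, define $I_j(A)$ using the null law $P_A$ and the alternatives $P_{A\cup\{i\}}$, $i\notin A$.

We first show that

$$I_j(A)\le N/24\ \text{ for all such }A\text{ and all }j<L\tag{3}$$

implies regret at least $\alpha K\delta L/1024$ on some instance.

There are $N-n+1\ge3N/4$ alternatives. By (3) and Pinsker's inequality, the average total variation distance between their laws of $X_{j-1}$ and the null law is at most $1/6$. Under $P_A$, a uniform $i\notin A$ lies in $\Phi(j)[h]$ with probability at most $h/(3N/4)\le2/3$. On average over $i$, it therefore lies outside $\Phi(j)[h]$ with probability at least $1/6$ under $P_{A\cup\{i\}}$.

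Now average over $A$. For a uniformly random good set of size $n$, the number $z$ of good channels outside $\Phi(j)[h]$ satisfies $Ez\ge n/6\ge K/24$. For $n\le k\le h$, we have $Q_k^*\ge1-2ph\ge3/4$, and

$$\Delta(\Phi(j)[k])\ge Q_k^*\Big[\Big(\frac{1-p}{1-p-p\delta}\Big)^z-1\Big]\ge\tfrac34p\delta z.$$

There are at least $(K-1)/4\ge K/8$ such values of $k$, all below $K$. By Lemma 1(a), the average loss in each slot is at least $\alpha K\delta/1024$, as claimed.

We verify (3) for two choices of $\delta$.

First take $\delta^2=N/(12L)$. One observation of channel $i$ contributes divergence at most $2p\delta^2$ against alternative $i$, and none against the others. There are at most $KL$ observations. The chain rule and data processing give $I_j(A)\le2p\delta^2KL=N/24$. Hence the regret is $\Omega(\alpha K\sqrt{NL})$ for every $B$.

This settles the case $B\ge K\log L$. It also settles $L\le L_0$ for any absolute constant $L_0$, since $K\log L$ is then bounded. In the remaining case, take

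$$\delta^2=\frac{NK\log L}{288\,LB}.$$

Apply Lemma 2 with $m=2^B$, letting $Y_j$ consist of the order and the observations of slot $j$. If $a_i\in\{0,1\}$ indicates that channel $i$ is idle, then

$$\xi_i=\delta\,\mathbf 1\{i\text{ is sensed}\}\,\frac{a_i-p}{1-p},\qquad i\notin A.$$

Given the order, these are martingale differences along the sensing steps. They are thus orthogonal, with second moments at most $\delta^2p/(1-p)\le\delta^2/(3K)=:\sigma^2$. At most one sensed channel is idle, so $\|\xi\|\le\delta+K\delta p/(1-p)\le2\delta=:\beta$.

Since $1\le B\le K\log L$ and $N\le L^{1/5}$, we have $\beta\Gamma=O(L^{-1/10}\log^{3/2}L)$. For a large enough $L_0$, this gives $\delta\le1$ and $\Lambda\ge\max\{1,(\ln L)/12\}$. Therefore

$$I_j(A)\le\frac{6L\delta^2B}{K\log L}+\frac1{128}=\frac N{48}+\frac1{128}\le\frac N{24}.$$

Substituting this $\delta$ into $\alpha K\delta L/1024$ completes the proof. □

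### 3.2 A Matching Algorithm

#### 3.2.1 Algorithm Description

RCS has a parameter $W\in\{1,\dots,K\}$, the number of channels measured at once. Put $g=\lceil K/W\rceil$. The policy repeatedly rebuilds its order from front to back, in $g$ blocks. Each block is explored optimistically and is *committed* at a random time. The order from the previous pass fills the positions not yet rebuilt.

One pass is called a *sweep*. It has an accuracy parameter $s\ge N$ and uses the bonus

$$b(u)=2\Big(\ln\frac{\sqrt s}{1+u}\Big)_+,\qquad u\ge0.$$

This function is nonincreasing, 2-Lipschitz and at most $\ln s$.

> **Sweep$(s,\Phi^-)$**
>
> Give each channel level $\ell_i=0$, index $x_i=1$ and an empty sample. Start with an empty committed list. In each slot, until $K$ channels are committed:
>
> 1. If $k$ channels are committed, the *active list* consists of the $\min(W,K-k)$ uncommitted channels of largest index, in decreasing order. Ties are broken by channel number.
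> 2. Use the order formed by the committed list, the active list and then the other channels of $\Phi^-$, cut off at length $K$.
> 3. With probability $1/(Ns)$, append the active list to the committed list and discard the slot's observations.
> 4. Otherwise, record the observation of each sensed active channel in its sample. If the sample of channel $i$ now has size $4^{\ell}$, where $\ell=\ell_i+1$, let $y$ be the square root of its number of idle observations. Set $\ell_i\leftarrow\ell$, empty the sample, and set
> $$x_i\leftarrow\min\big\{x_i,\ 2^{-\ell}\lceil y+b(y+2^\ell/\sqrt K)\rceil\big\}.$$
>
> Return the committed list $\Phi^+$.

Fig. 1. One sweep of RCS

RCS runs sweeps with $s=N,2N,4N,\dots$ as long as $gNs\le L$. Each sweep receives the previous output as $\Phi^-$, and the first receives a fixed order. The last output is used in all remaining slots.

There is one safeguard. Let $H=\lceil18\ln L\rceil$. If an update to level $\ell$ lowers an index by more than $H2^{-\ell}$, the policy *aborts* and uses a fixed order from then on.

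Stored directly, the indices would take $\Theta(N\log L)$ bits. Most of their digits can be recovered from a single shared number.

*Lemma 3:* For $L\ge N^5$, RCS can be implemented with $O(W\log L+K\log N+N\log\log L)$ bits.

*Proof:* The committed list and $\Phi^-$ take $O(K\log N)$ bits, and committed indices are never used again. The parameter $s$ takes $O(\log L)$ bits. Each active channel takes $O(\log L)$ bits, since its sample is kept as two counts.

Call the other channels *waiting*. Indices never increase, so an active channel can become waiting only when its own index is updated. Waiting channels therefore have empty samples. Those at level 0 have index 1.

Store the smallest active index $\lambda$, which never increases during a sweep. Consider a waiting channel $i$ at level $\ell\ge1$, and let $x_i^-$ be its index before its last update. The channel was active at that time, so

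$$x_i\le\lambda\le x_i^-\le x_i+H2^{-\ell}.$$

Thus $2^\ell x_i$ is an integer in $[2^\ell\lambda-H,\,2^\ell\lambda]$, and it is determined by its residue modulo $H+1$. The level and this residue take $O(\log\log L)$ bits. □

**Remark:** Waiting indices can be decoded one at a time when the next active list is selected. The policy never needs to hold them all in full.

#### 3.2.2 Analysis of Regret

*Theorem 2:* For $L\ge N^5$, $1\le W\le K$ and every $\theta\in[0,1]^N$, RCS satisfies

$$E\sum_{j=1}^L\varepsilon(\Phi(j))=O\big(\sqrt{NLK/W}\big),\qquad\text{and hence}\qquad\rho(L)=O\big(\alpha K\sqrt{NLK/W}\big).$$

We first analyze one sweep, run to completion without the safeguard or the horizon.

*Lemma 4:* For fixed $\Phi^-$, the output of Sweep$(s,\Phi^-)$ satisfies $E\,\varepsilon(\Phi^+)=O(1/\sqrt s)$. Over the slots of the sweep,

$$E\sum_j\varepsilon(\Phi(j))\le O(gN\sqrt s)+gNs\,\varepsilon(\Phi^-).$$

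*Proof:* Put $w_i=\sqrt{\theta_i}+1/\sqrt K$. Since $w_i^2\le2\theta_i+2/K$, every order satisfies

$$\sum_{k\le K}Q(\Phi[k-1])\,w_{\phi_k}^2\le4.\tag{4}$$

Generate the recorded observations of each channel in advance, as an i.i.d. sequence independent of the commitment coins. This defines the value $y$ for every channel $i$ and level $\ell\ge1$, whether or not that level is reached. Write $y=2^\ell\sqrt{\theta_i}+Z_{i\ell}$ and $u_{i\ell}=2^\ell w_i$. The Chernoff bound and the inequality $\mathrm{kl}(a,\theta)\ge(\sqrt a-\sqrt\theta)^2$ for the Bernoulli divergence give

$$\Pr\{|Z_{i\ell}|\ge z\}\le2e^{-z^2}.\tag{5}$$

Let $\hat x_{i\ell}$ be the second argument of the minimum in step 4. The properties of $b$ imply

$$-\big(|Z_{i\ell}|-b(u_{i\ell})\big)_+\ \le\ 2^\ell\big(\hat x_{i\ell}-\sqrt{\theta_i}\big)\ \le\ e_{i\ell}:=3|Z_{i\ell}|+b(u_{i\ell})+1.\tag{6}$$

*Phase 1: underestimates.* By (6), throughout the sweep,

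$$\sqrt{\theta_i}-x_i\le D_i:=\sum_{\ell\ge1}2^{-\ell}\big(|Z_{i\ell}|-b(u_{i\ell})\big)_+.$$

By (5), $E(|Z_{i\ell}|-t)_+=O(e^{-t})$ for $t\ge0$. Also $e^{-b(u)}=\min\{1,(1+u)^2/s\}$. Therefore

$$ED_i=O\Big(\frac1s+w_i\sum_\ell\min\Big\{\frac1{u_{i\ell}},\frac{u_{i\ell}}s\Big\}\Big)=O\Big(\frac{w_i}{\sqrt s}\Big).$$

Here we used that $u_{i\ell}$ doubles with $\ell$ and that $w_i\ge1/\sqrt K\ge1/\sqrt s$.

Since $(\theta_i-x_i^2)_+\le2w_iD_i$, the second sum in Lemma 1(c), with $U_i=x_i^2$, is always at most

$$V:=2\sum_{k\le K}Q^*_{k-1}w_{\phi_k^*}D_{\phi_k^*}.$$

By (4), $EV=O(1/\sqrt s)$. Moreover, $V$ is independent of the commitment coins.

*Phase 2: overestimates while exploring.* Let $q_i(j)$ be the conditional probability that channel $i$ is sensed in slot $j$. Using the indices at the start of the slot, define

$$f_j=\sum_{i\text{ active}}q_i(j)(x_i^2-\theta_i)_+.$$

For any nonnegative quantities $r_j$ determined before the coin of slot $j$ is tossed,

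$$E\sum_jr_j=Ns\;E\sum_{j\text{ commits}}r_j.\tag{7}$$

When channel $i$ is committed at position $k$, we have $q_i(j)=Q(\Phi^+[k-1])$. Thus (4) and (7) give

$$E\sum_j\sum_{i\text{ active}}q_i(j)\,\frac{w_i^2}{\sqrt s}\le4N\sqrt s.\tag{8}$$

It remains to bound the excess $(x_i^2-\theta_i-w_i^2/\sqrt s)_+$. A sensed active channel is recorded with probability at least $1/2$. Up to a factor of two, we may therefore sum the excess over recorded observations.

Level 0 contributes at most 4 per channel. At level $\ell\ge1$, there are at most $4^{\ell+1}$ recorded observations, and $x_i\le\hat x_{i\ell}$. Writing $u=u_{i\ell}$, we see from (6) that this level contributes at most

$$4u^2\Big(\frac{2e_{i\ell}}u+\frac{e_{i\ell}^2}{u^2}-\frac1{\sqrt s}\Big)_+.\tag{9}$$

For $u\le\sqrt s$, bound (9) by $8ue_{i\ell}+4e_{i\ell}^2$. There are $O(\log s)$ such levels, since $w_i\ge1/\sqrt s$. By (5), their total expectation is

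$$O\Big(\sum_{\ell:\,u_{i\ell}\le\sqrt s}u_{i\ell}\Big(1+\ln\frac{\sqrt s}{u_{i\ell}}\Big)+\log^3s\Big)=O(\sqrt s).$$

For $u>\sqrt s$, we have $b(u)=0$ and $2e_{i\ell}/u+e_{i\ell}^2/u^2\le3e_{i\ell}^2/u$. The inequality $(x-a)_+\le x^3/a^2$, for $x,a>0$, bounds (9) by $108\,e_{i\ell}^6\,s/u$. By (5), these levels also contribute $O(\sqrt s)$ in expectation.

Summing over channels and adding (8), we obtain

$$E\sum_jf_j=O(N\sqrt s).\tag{10}$$

*Phase 3: the orders used and returned.* Let $M$ be the sum of $f_j$ over committing slots, and let $M_j$ be the part accumulated before slot $j$. By (7) and (10), $EM=O(1/\sqrt s)$.

Call the committed list followed by the active list the *head*. Regard committed indices as frozen. The head then lists the channels of largest index in nonincreasing order. By Lemma 1(c), each of its prefixes has deficit at most $M_j+f_j+V$. In the last slot this gives $\varepsilon(\Phi^+)\le M+V$, which proves the first claim.

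Each prefix of $\Phi(j)$ is either a prefix of the head or the union of the head with a prefix of $\Phi^-$. Lemma 1(b) gives

$$\varepsilon(\Phi(j))\le M_j+f_j+V+\varepsilon(\Phi^-).$$

The length of the sweep depends only on the coins and has mean $gNs$. After any commitment, the conditional expected remaining length is at most $gNs$. Hence $E\sum_jM_j\le gNs\,EM$ and $E\sum_jV=gNs\,EV$. Together with (10), this proves the second claim. □

*Proof of Theorem 2:* First ignore the safeguard and let all scheduled sweeps finish, even beyond slot $L$. This only adds nonnegative terms. The last parameter $\bar s$ satisfies $L/(2gN)<\bar s\le L/(gN)$.

By Lemma 4, each sweep contributes $O(gN\sqrt s)$ to $E\sum_j\varepsilon(\Phi(j))$. The first contributes at most $gN^2\le\sqrt{gNL}$ more, because its input is arbitrary. The slots after the last sweep contribute $O(L/\sqrt{\bar s})$. As $s$ doubles, the total is

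$$O\big(\sqrt{gNL}+gN\sqrt{\bar s}+L/\sqrt{\bar s}\big)=O\big(\sqrt{gNL}\big),\qquad\text{where }g\le2K/W.$$

Now consider the safeguard. At most $N\log^2L\le L^2$ triples of sweep, channel and level can be completed by slot $L$. By (5), all of them satisfy $|Z_{i\ell}|\le2\sqrt{\ln L}$ except with probability at most $2/L^2$. On that event, (6) bounds the decrease of an index at a level $\ell\ge2$ by

$$2^{-\ell}\big(2e_{i,\ell-1}+|Z_{i\ell}|\big)\le2^{-\ell}\big(14\sqrt{\ln L}+2\ln L+2\big)\le H2^{-\ell}.$$

At level 1 the decrease is at most $1\le H/2$. Since $\varepsilon\le1$, aborting adds at most $2/L$ to the expected sum. Lemma 1(a) then gives the regret bound. □

## 4 Performance Analysis

We now combine the two theorems.

*Corollary 1:* There is an absolute $C$ such that, if $L\ge N^5$ and $B\ge C(\log L+K\log N+N\log\log L)$, then

$$\rho^*(L,B)=\Theta\Big(\alpha K\sqrt{NL\max\{1,(K\log L)/B\}}\Big).$$

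*Proof:* By Lemma 3, RCS fits in $B$ bits with some $W=\Theta(\min\{K,B/\log L\})$. Apply Theorems 1 and 2. □

Since $N\log\log L=O(N\log N+\log L)$, the requirement on $B$ becomes $B\ge C'(K\log N+\log L)$ when $K=N$. This is room for a constant number of orders and counters. For any fixed $N$ and large $L$, it becomes $B\ge C'\log L$.

*Corollary 2:* Let $L\ge N^5$. A policy with worst-case regret at most $a\,\alpha K\sqrt{NL}$ needs $\Omega(a^{-2}K\log L)$ bits. If also $N\log\log L\le K\log L$, then $O(K\log L)$ bits attain the order of the minimax regret with unlimited storage.

*Proof:* Use Theorem 1, and then Lemma 3 and Theorem 2 with $W=K$. □

When $N\le1/\alpha$, we have $K=N$. No policy with order-optimal worst-case regret can then improve on the $O(N)$ variables of SCB by more than a constant factor. When $N\gg1/\alpha$ and the horizon is long, the storage can be reduced by a factor of order $\alpha N$, and no further.

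The same law holds for cascading bandits [3], where $K$ is a free parameter and the expected reward is $1-Q(\Phi[K])$.

*Corollary 3:* For cascading bandits with $2\le K\le N/4$, and $L$ and $B$ as in Corollary 1, the minimax regret with $B$ bits is $\Theta\big(\sqrt{NL\max\{1,(K\log L)/B\}}\big)$.

*Proof:* The loss per slot is $\Delta(\Phi[K])\le\varepsilon(\Phi)$, so Theorem 2 gives the upper bound. For the lower bound, repeat the proof of Theorem 1 with $n=h=K$. There are still at least $3N/4$ alternatives, and $h/(3N/4)\le2/3$. Now $Ez\ge K/6$ and $Q_K^*\ge1/2$, so the average loss per slot is at least $\delta/48$. The two choices of $\delta$ are unchanged. □

## 5 Related Work

Li et al. [1] introduced the SMAB and treated storage as a design goal. Kveton et al. [3] and Combes et al. [4] studied the same feedback for ranking, and Lemma 1(c) is a version of the telescoping argument standard in that literature. Vial et al. [5] found the minimax rate $\sqrt{NL}$ for cascading bandits, up to logarithms. For sequential testing, which includes our case $K=N$, Gupta et al. [6] proved bounds corresponding to $\Omega(\alpha N\sqrt{NL})$ and $O(\alpha N\sqrt{NL\log(NL)})$. Our hard instances, with probabilities of order $1/K$, follow [5], [6], and the storage-independent part of Theorem 1 is of the same kind as their lower bounds. None of [3]–[6] limits storage.

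For bandits with limited storage, Liau et al. [2] obtained nearly optimal regret with a constant number of words when one arm is played per round. Assadi and Wang [7] identified the top $k$ arms with optimal sample complexity while holding $O(k)$ arms. Huang et al. [8] proved a trade-off between storage and the number of batches. Theorem 1 assumes no restriction on batches, passes or access to channels.

The closest storage–regret trade-off we know is that of Srinivas et al. [9] for $n$ experts and $T$ rounds. They showed that average regret $\epsilon$ requires $\Omega(n/(\epsilon^2T))$ bits, and matched this in random-order streams up to polylogarithmic factors. That precision would not answer our question. The storage for an order, $K\log N$, and the storage for optimal learning, $K\log L$, differ only by a logarithmic factor.

The closest predecessors of Lemma 2 concern the coin problem. Braverman, Garg and Woodruff [10] showed that computing the majority of $n$ random bits with small constant error takes $\Omega(\log n)$ bits, and proved a direct sum for many streams. This was extended to several passes in [11], and the range of biases for which a single coin needs logarithmic space was studied in [12]. The principle that each coin costs a logarithmic number of bits is theirs. Lemma 2 gives, by a different argument, the form needed here: a bound on total divergence at every storage level, under adaptive and censored observation.

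Several tools are borrowed. The potential $R_j$ is the Lagrangian of a rate–distortion problem [13] with a Bregman distortion [14]. The vanishing bonus is modeled on MOSS [15], and (5) is essentially Okamoto's inequality [16]. Committing at a random time adapts the randomized online-to-batch conversion [17].

## 6 Conclusion

We determined the minimax regret of sequential sensing and accessing with $B$ bits of storage, up to absolute constants. The result holds for known horizons $L\ge N^5$ and budgets $B\ge C(\log L+K\log N+N\log\log L)$. For long horizons, the storage needed for optimal learning is governed by the number of channels that can be sensed in one slot.

The result concerns worst-case regret, and does not say that $K$ counters are needed merely for logarithmic regret on a fixed instance. Below the stated budget the lower bound still holds, but we do not claim that it is tight. Whether the term $N\log\log L$ can be removed remains open.
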